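# Transform coder identification from $N+1$ noiseless vectors with independent, centered sub-Gaussian indices

Claude

*Autonomous unpublished manuscript*

**Abstract**

The output of an $N$-dimensional transform coder lies on a lattice. Tagliasacchi, Visentini-Scarzanella, Dragotti and Tubaro estimate this lattice from $P$ decoded vectors, with a probability of failure that is exponentially small in $P-N$. For their estimator this dependence cannot be improved. We show that a different estimator fails with probability at most $Ce^{-cP}$ for every $P\ge N+1$. For an arbitrary invertible transform, it returns the coder's own basis, up to order and signs. We assume noiseless observations and independent, centered, sub-Gaussian quantization indices, each taking two consecutive values with probability bounded below. The constants depend on these bounds, and the running time is exponential in $N$. For well-conditioned Gaussian sources with memory, a variant recovers the lattice with a bound of the same form. Conversely, for identically distributed indices with entropy above $1/2$ nat and large $N$, no estimator identifies every transform from $N$ vectors.

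## I. INTRODUCTION

A transform coder applies a linear map to blocks of $N$ samples and quantizes the resulting coefficients. Recovering the map and the step sizes from the decoded signal is useful in forensics and in no-reference quality assessment. Tagliasacchi et al. [1] formulated this task for a general transform (see also [2]). They compute the lattice generated by $P$ observed blocks. For an idealized uniform distribution of the quantization indices, they bound the probability that it differs from the coder's lattice by $\zeta(P-N)-1$.

The performance of this estimator is now well understood. It succeeds exactly when the index vectors generate $\mathbb Z^N$, an event studied for uniform samples in [3], [4]. Nguyen and Wood [5] treated i.i.d., polynomially bounded indices that are not concentrated modulo any prime. For fixed $P-N$, they proved that the probability of success tends to $\prod_{j>P-N}\zeta(j)^{-1}$. This is about $0.4358$ when $P=N+1$, and it is below one for every fixed excess. Moreover, a lattice has many bases, so knowing it does not reveal a non-orthogonal transform.

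In this paper we overcome both limitations. Suppose that the indices are independent, centered and sub-Gaussian, and that each takes two consecutive values with probability bounded below. We prove that $P\ge N+1$ noiseless vectors determine the coder's basis, up to order and signs, except with probability $Ce^{-cP}$. Thus a single vector beyond the dimension gives a probability of success that tends to one exponentially fast. The estimator looks for the shortest integer vectors in the *row* space of the data. Unlike the method of [1], it takes exponential time. Our constants are not optimized, so the gain concerns large $N$.

Searching a row space for hidden integer vectors is a known idea, used in cryptanalysis [6], [7] and in binary matrix factorization [8]. The closest uniqueness results concern sign vectors. Extending Odlyzko [9], Kahn, Komlós and Szemerédi [10] showed that a span of random sign vectors, of large constant codimension, usually contains no new sign vector. The preprint [11] addresses codimension one. Here we must control all short integer vectors in codimension one, with unbounded entries whose laws are unknown and may differ. The threshold $N+1$ also appears in [12], [13], where one discrete direction is hidden among Gaussian ones.

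Our analysis uses the level sets of Halász [14] and the swapping argument of [10], [15], which Maples [16] adapted to finite fields. We track the prime divisors of minors as in [5], [17]. Lemma 5.2 is an analogue, for finite groups, of an inequality of Hunter, Kwan, Sauermann and Sawhney [18]. Its proof borrows their use of distinguished coordinates and Bukh's treatment of dilates [19]. The main new steps are a counting bound for exponentially large composite moduli (Lemma 5.4) and a swap that treats all large primes at once (Lemma 5.5).

Section II states the problem and Section III collects the tools. Section IV describes the algorithm, which is analyzed in Section V. Section VI gives lower bounds and Section VII concludes.

## II. PROBLEM STATEMENT

Let $\mathbf W$ be an invertible $N\times N$ transform and let $\Delta_1,\dots,\Delta_N$ be the step sizes. Input blocks $\mathbf x_1,\dots,\mathbf x_P$ produce the indices $k_{ij}=\mathrm{round}((\mathbf W\mathbf x_j)_i/\Delta_i)$. We observe

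$$\tilde{\mathbf X}=\mathbf B\mathbf K,\qquad \mathbf B=\mathbf W^{-1}\mathrm{diag}(\Delta_1,\dots,\Delta_N),\qquad \mathbf K=(k_{ij})\in\mathbb Z^{N\times P}. \tag{1}$$

The columns of $\mathbf K$ are denoted by $\mathbf k_j$ and its rows by $\bar{\mathbf k}_i^T$.

An estimator *identifies the coder* if it returns $\mathbf B$ up to the order and signs of its columns. This determines the lattice $\mathcal L_x=\mathbf B\mathbb Z^N$ sought in [1]. Rescaling a row of $\mathbf W$ together with its step size leaves the coder unchanged. Once the rows are normalized, $\mathbf B$ determines both $\mathbf W$ and the step sizes.

Fix $0<\alpha\le1/2$ and $\sigma\ge1$. We use the following assumptions.

- **(A1)** The $k_{ij}$ are independent, and there are integers $t_{ij}$ with $\Pr(k_{ij}=t_{ij})\ge\alpha$ and $\Pr(k_{ij}=t_{ij}+1)\ge\alpha$.
- **(A2)** $\sum_{i,j}\mathbb E k_{ij}^2\le\sigma^2NP$.
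- **(A3)** $\mathbb Ek_{ij}=0$ and $\mathbb E\exp(k_{ij}^2/\sigma^2)\le2$ for all $i,j$.

Note that (A3) implies (A2). All three hold for independent centered Gaussian coefficients whose standard deviations are within fixed factors of the step sizes. This includes the setting of the experiments in [1].

The letters $C,c$ denote positive constants that do not depend on $N$, $P$ or $\mathbf B$ and may change from line to line.

## III. BACKGROUND ON RANDOM INTEGER VECTORS

Let $\mathbb T=\mathbb R/\mathbb Z$. For $\gamma\in\mathbb T^N$ set $\psi(\gamma)=\sum_i\sin^2(\pi\gamma_i)$. The function $\sqrt\psi$ is even and subadditive. For a finite subgroup $\Gamma\subset\mathbb T^N$ and $0<\lambda\le1$, define

$$\rho_\lambda(\Gamma)=\frac1{|\Gamma|}\sum_{\gamma\in\Gamma}e^{-\lambda\psi(\gamma)}=\int_0^\infty\lambda e^{-\lambda v}\,\frac{|T_\Gamma(v)|}{|\Gamma|}\,dv, \tag{2}$$

where $T_\Gamma(v)=\{\gamma\in\Gamma:\psi(\gamma)\le v\}$. We write $\rho_\lambda(\gamma)$ when $\Gamma$ is generated by $\gamma$.

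Let $\Gamma^\perp=\{\mathbf x\in\mathbb Z^N:\gamma\cdot\mathbf x=0\text{ for all }\gamma\in\Gamma\}$. A *$\lambda$-lazy vector* $\mathbf y$ has independent coordinates, each the difference of two independent Poisson variables of mean $\lambda/4$. Its characteristic function is $\mathbb Ee^{2\pi i\gamma\cdot\mathbf y}=e^{-\lambda\psi(\gamma)}$. Under (A1),

$$|\mathbb Ee^{2\pi itk_{ij}}|\le1-2\alpha+2\alpha|\cos\pi t|\le e^{-\alpha\sin^2\pi t}.$$

Averaging characters over $\Gamma$ therefore gives, for every $\mathbf x\in\mathbb Z^N$,

$$\Pr(\mathbf y\in\Gamma^\perp)=\rho_\lambda(\Gamma),\qquad \Pr(\mathbf k_j\in\mathbf x+\Gamma^\perp)\le\rho_\alpha(\Gamma). \tag{3}$$

The quantity $\rho_\lambda(\Gamma)$ is at least $1/|\Gamma|$, and it is nonincreasing in both $\lambda$ and $\Gamma$.

Let $\mathcal V$ be a subspace of codimension $d$ in $\mathbb Q^N$ or $\mathbb F_p^N$. On $\mathcal V$, some $d$ coordinates are determined by the others. This gives Odlyzko's bound [9]:

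$$\Pr(\mathbf k_j\in\mathcal V)\le e^{-\alpha d},\qquad\Pr(\mathbf y\in\mathcal V)\le e^{-\lambda d/8}. \tag{4}$$

The second inequality holds because a lazy coordinate takes each of the values $0,1$ with probability at least $\lambda/8$. For $\mathcal V\subset\mathbb F_p^N$ we put $\Gamma_{\mathcal V}=\{\mathbf a/p:\mathbf a\perp\mathcal V\}\cong(\mathbb Z/p)^d$. Then $\Gamma_{\mathcal V}^\perp$ consists of the integer vectors that reduce into $\mathcal V$.

We write $mA$ for the $m$-fold sumset of $A$, and $m\cdot A=\{ma:a\in A\}$. Three further facts are needed.

- **(F1)** A nonzero integer determinant of order at most $M$, with entries bounded by $e^M$, has absolute value at most $2^{3M^2}$. Hence it has at most $3M^2$ prime divisors.
- **(F2)** (Kneser's theorem [20].) Let $A$ be a nonempty subset of a finite abelian group. If no nonzero translation preserves $mA$, then $|mA|-1\ge m(|A|-1)$.
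- **(F3)** (Livshyts, Tikhomirov and Vershynin [21, Theorem 1.1].) Let an $N\times N$ matrix have independent entries with $\sum\mathbb Ea_{ij}^2\le MN^2$ and $\sup_u\Pr(|a_{ij}-u|<1)\le b<1$. Its least singular value is at most $t/\sqrt N$ with probability at most $Ct+2e^{-cN}$, for all $t\geq 0$. Here $C,c$ depend only on $M,b$.

## IV. AN ALGORITHM FOR TRANSFORM IDENTIFICATION

Since $\mathbf B$ is invertible, $\tilde{\mathbf X}$ and $\mathbf K$ have the same row space. The observer therefore knows the lattice

$$\Lambda=\mathbb Z^P\cap\{\mathbf K^T\boldsymbol\theta:\boldsymbol\theta\in\mathbb R^N\}.$$

It contains the rows of $\mathbf K$. When $\mathbf K$ has rank $N$, the method of [1] fails exactly if $\Lambda$ also contains non-integer combinations of these rows. We will show that such combinations, although they often exist, are long.

**ALGORITHM 1**

Input: *the observed matrix $\tilde{\mathbf X}$, of rank $N$.* Output: *an estimate $\hat{\mathbf B}$.*

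1) Compute a basis of $\Lambda$.
2) For $i=1,\dots,N$, let $\mathbf z_i$ be a shortest vector of $\Lambda$ outside the linear span of $\mathbf z_1,\dots,\mathbf z_{i-1}$.
3) Let $\hat{\mathbf K}$ have rows $\mathbf z_i^T$, and return $\hat{\mathbf B}=\tilde{\mathbf X}\hat{\mathbf K}^T(\hat{\mathbf K}\hat{\mathbf K}^T)^{-1}$.

We assume exact arithmetic. The reduced row echelon form of $\tilde{\mathbf X}$ is rational, so step 1 is an integer kernel computation. Step 2 takes $2^{O(N)}$ times polynomial time by the methods of [22]. The algorithm does not need to know $\alpha$ or $\sigma$.

## V. ANALYSIS

We study the vectors $\boldsymbol\theta$ for which $\mathbf K^T\boldsymbol\theta$ is short and integral. We first treat sparse $\boldsymbol\theta$. We then bound the denominator of a general $\boldsymbol\theta$, and finally exclude the remaining candidates by counting.

### A. Sparse combinations

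*Lemma 5.1:* There is $\delta_0=\delta_0(\alpha)\in(0,1)$ with the following property. Assume (A1), (A2) and $N\le2P$. With probability at least $1-Ce^{-cP}$, for every set $S$ of at most $\delta_0P$ rows, the columns of $\mathbf K$ restricted to $S$ generate $\mathbb Z^S$. In that case no nonzero $\gamma\in\mathbb T^N$ with at most $\delta_0P$ nonzero coordinates satisfies $\mathbf K^T\gamma=0$.

*Proof:* Put $h=\lfloor P/2\rfloor$ and $\beta=\sum_{i\le\delta_0P}\binom{2P}{i}$. Fix $S$ and one of the fields $\mathbb Q$, $\mathbb F_p$. If $h$ given restricted columns have rank below $|S|$, then all but at most $\delta_0P$ of them lie in the proper subspace spanned by their predecessors. By (4), this has probability at most $\beta e^{-\alpha(h-\delta_0P)}$.

By Chebyshev's inequality, all entries are bounded by $e^P$ except with probability $Ce^{-cP}$. Apply the preceding estimate over $\mathbb Q$ to the first $h$ columns, and select a nonzero maximal minor. Then apply it to the next $h$ columns, modulo each of the at most $3P^2$ prime divisors of that minor. Outside these events the restricted matrix has full rank modulo every prime, so its columns generate $\mathbb Z^S$.

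The union over $S$ costs at most $(1+3P^2)\beta^2e^{-\alpha(h-\delta_0P)}$, which is exponentially small for small $\delta_0$. ∎

### B. Concentration on subgroups

The next lemma is a version of (4) that remains useful after conditioning on a congruence.

*Lemma 5.2:* There are $C_1,c_1>0$, depending only on $\alpha$, such that

$$\rho_\alpha(\Gamma+U)\le C_1e^{-c_1d}\rho_{\alpha/100}(\Gamma)$$

for every finite cyclic $\Gamma\subset\mathbb T^N$, every prime $p$ and every subgroup $U\cong(\mathbb Z/p)^d$ of $\mathbb T^N$.

*Proof:* Since $|U\cap\Gamma|\le p$, we may assume $U\cap\Gamma=0$ at the cost of one dimension. By monotonicity we may also assume $d\ge14$. Let $G=\Gamma\oplus U$, with projection $\pi_U:G\to U$. Put $f(v)=|T_G(v)|/|G|$ and $g(v)=|T_\Gamma(v)|/|\Gamma|$. Two elements of $T_G(v)$ with the same projection differ by an element of $T_\Gamma(4v)$. Hence

$$f(v)\le p^{-d}|\pi_U(T_G(v))|\,g(4v)\le g(4v). \tag{5}$$

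We claim that, for a small absolute constant $\eta>0$,

$$f(v)\le2^{-d/8}g(100v)\qquad\text{whenever }v\le\eta d. \tag{6}$$

If $|\pi_U(T_G(v))|\le p^{d/2}$, this follows from (5). Assume the contrary. Choose a set $I$ of $d$ coordinates such that restriction to $I$ is injective on $U$. Define

$$\tilde G=\{(x,\gamma)\in\mathbb R^I\times G:x\equiv\gamma_I \bmod 1\},$$
$$A=\{(x,\gamma)\in\tilde G:\gamma\in T_G(v),\ \|x\|_\infty\le1/2\}.$$

The set $A$ is finite and symmetric, contains $0$, and projects onto $T_G(v)$. Let $\kappa=|5A|/|A|$. We bound $\kappa$ from below by estimating $|A+p\cdot A|$ in two ways.

Take a maximal set $X\subset4A$ whose translates of $A$ are disjoint. Then $|X|\le\kappa$, and $D=2A$ satisfies $D+D\subset X+D$. If $m\cdot D\subset X_m+D$, then

$$(2m)\cdot D\subset m\cdot X+X_m+D,\qquad(m+1)\cdot D\subset X_m+X+D.$$

Following the binary expansion of $p$, we cover $p\cdot D$ by at most $\kappa^{2\log_2p}$ translates of $D$. As $|3A|\le\kappa|A|$, we obtain $|A+p\cdot A|\le p^{3\log_2\kappa}|A|$.

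On the other hand, an element of $\tilde G$ killed by $p$ has $x=0$, $\gamma_I=0$ and $p\gamma=0$. There are at most $p$ such elements. Indeed, the subgroup of $G$ killed by $p$ has order at most $p^{d+1}$, and its restriction to $I$ has order $p^d$. Thus $|p\cdot A|\ge|A|/p$. Since $\pi_U$ vanishes on $p\cdot A$, translates of this set by elements with different projections are disjoint. Hence $|A+p\cdot A|\ge p^{d/2-1}|A|$. Comparing the two bounds gives $\kappa\ge2^{d/7}$.

Next, $|\sin\pi t|\ge2|t|$ for $|t|\le1/2$. So every $(x,\gamma)\in5A$ has $\gamma\in T_G(25v)$ and $\|x\|_2\le5\sqrt v/2$. Two values of $x$ attached to the same $\gamma$ differ by an integer vector of squared norm at most $25\eta d$. For any $t>0$, there are at most $(e^{25\eta t}\sum_{m\in\mathbb Z}e^{-tm^2})^d$ such vectors. Taking $t$ large and then $\eta$ small makes this at most $2^{d/56}$. Consequently

$$|T_G(25v)|\ge2^{-d/56}|5A|\ge2^{d/8}|T_G(v)|.$$

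Applying (5) at $25v$ proves (6).

Finally, use (6) for $v\le\eta d$ and (5) for $v>\eta d$ in (2):

$$\rho_\alpha(G)\le2^{-d/8}\rho_{\alpha/100}(\Gamma)+2e^{-\alpha\eta d/2}\rho_{\alpha/8}(\Gamma).$$

The lemma follows by monotonicity. ∎

We now fix the parameters. Choose $C_2=C_2(\alpha)\ge1$ such that

$$1+\sum_{d\ge1}\min\{1,C_1\omega e^{-c_1d}\}\le C_2(1+\log\omega)\qquad\text{for all }\omega\ge1. \tag{7}$$

Given $R\ge1$ and $0<\delta\le\delta_0/2$, set

$$L=(20R)^4,\qquad m=\lceil10L/\alpha\rceil,\qquad\lambda=\alpha/m^2,$$
$$\epsilon=\min\Big\{\frac{\lambda\delta}{100},\frac1{16C_2}\Big\},\qquad Q=e^{\epsilon N},\qquad n=\lceil N/2\rceil.$$

In Lemmas 5.3–5.5, $N$ is large in terms of $\alpha,\sigma,R,\delta$.

A finite subgroup $\Gamma$ is *spread* if each of its nonzero elements has more than $\delta N$ nonzero coordinates. It is *heavy* if it is spread and

$$\rho_\alpha(\Gamma)\ge\max\{(1+\alpha/8)/|\Gamma|,\ Q^{-3}\}.$$

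An element is heavy if the group it generates is heavy.

*Lemma 5.3:* Every heavy $\Gamma$ satisfies $\rho_\lambda(\Gamma)\ge L\rho_\alpha(\Gamma)$.

*Proof:* The mean of $\sin^2\pi t$ over a nontrivial finite subgroup of $\mathbb T$ is $1/2$. Thus the mean of $\psi$ over any nontrivial subgroup of $\Gamma$ exceeds $\delta N/2$. The translations preserving $mT_\Gamma(v)$ form a subgroup contained in $mT_\Gamma(v)\subset T_\Gamma(m^2v)$. This subgroup is therefore trivial when $m^2v\le\delta N/2$. In that range (F2) gives $|T_\Gamma(v)|-1\le|T_\Gamma(m^2v)|/m$. By (2),

$$\rho_\alpha(\Gamma)-\frac1{|\Gamma|}\le\frac{\rho_\lambda(\Gamma)}m+e^{-\lambda\delta N/2}.$$

The left side is at least $\alpha\rho_\alpha(\Gamma)/9$. The last term is at most $Q^{-4}\le\alpha\rho_\alpha(\Gamma)/90$. Hence $\rho_\lambda(\Gamma)\ge(m\alpha/10)\rho_\alpha(\Gamma)$. ∎

Let $G_q=\{\gamma\in\mathbb T^N:q\gamma=0\}$.

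*Lemma 5.4:* For every integer $2\le q\le Q^4$,

$$\sum_{\gamma\in G_q\text{ heavy}}\rho_\alpha(\gamma)^N\le q^{C_2}(20R)^{-N}.$$

*Proof:* Take independent vectors $\mathbf y_1,\dots,\mathbf y_N$, of which the first $n$ are $\lambda$-lazy and the others are $\alpha$-lazy. Let $\mathcal K=\{\gamma\in G_q:\gamma\cdot\mathbf y_j=0\text{ for all }j\}$. Write $\omega(\gamma)=\rho_\lambda(\gamma)/\rho_\alpha(\gamma)\ge1$, and let $\mathbb E_\gamma$ denote expectation conditional on $\gamma\in\mathcal K$. By (3),

$$1=\mathbb E\sum_{\gamma\in\mathcal K}\frac1{|\mathcal K|}=\sum_{\gamma\in G_q}\rho_\alpha(\gamma)^N\omega(\gamma)^n\,\mathbb E_\gamma\frac1{|\mathcal K|}. \tag{8}$$

Fix $\gamma$ and a prime $p\mid q$. The conditioning preserves independence of the $\mathbf y_j$. Their corank $s_p$ modulo $p$ is the number of $j$ for which $\mathbf y_j$ lies in the span $\mathcal V$ of its predecessors. This span has codimension at least $N-j+1$.

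For $j\le n$, the conditional probability of this event is at most $qe^{-\lambda N/16}\le1/N$, by (4) and $\rho_\lambda(\gamma)\ge1/q$. For $j>n$, it equals $\rho_\alpha(\langle\gamma\rangle+\Gamma_{\mathcal V})/\rho_\alpha(\gamma)$. Since $\lambda\le\alpha/100$, Lemma 5.2 bounds this by $C_1\omega(\gamma)e^{-c_1(N-j+1)}$. Hence (7) gives

$$\mathbb E_\gamma s_p\le C_2(1+\log\omega(\gamma)).$$

Write $q=\prod_p p^{v_p}$. The Smith normal form shows that $|\mathcal K|\le\prod_pp^{v_ps_p}$. By Jensen's inequality,

$$\mathbb E_\gamma\frac1{|\mathcal K|}\ge\exp(-\mathbb E_\gamma\log|\mathcal K|)\ge q^{-C_2}\omega(\gamma)^{-C_2\log q}.$$

As $C_2\log q\le N/4$, (8) yields $\sum_\gamma\rho_\alpha(\gamma)^N\omega(\gamma)^{N/4}\le q^{C_2}$. For heavy $\gamma$, Lemma 5.3 gives $\omega(\gamma)^{N/4}\ge(20R)^N$. ∎

### C. Size of the denominators

Assume (A1), (A2) and $P=N+1$. Let $\mathcal E$ be the event that:

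1) all entries of $\mathbf K$ are bounded by $e^N$;
2) the matrix $[\mathbf k_1,\dots,\mathbf k_N]$ has least singular value at least $Q^{-1/2}$;
3) every nonzero $\gamma\in\mathbb T^N$ annihilating $\mathbf k_1,\dots,\mathbf k_n$ has more than $\delta N$ nonzero coordinates.

Then $\Pr(\mathcal E)\ge1-Ce^{-cN}$. This follows from Chebyshev's inequality, from (F3) applied to $2[\mathbf k_1,\dots,\mathbf k_N]$ with $b=1-\alpha$, and from Lemma 5.1 applied to the first $n$ columns with $2\sigma$ in place of $\sigma$.

*Lemma 5.5:* With probability at least $1-Ce^{-cN}$, the event $\mathcal E$ holds and every $\gamma\in\mathbb T^N$ with $\mathbf K^T\gamma=0$ has order at most $Q$.

*Proof:* On $\mathcal E$, the solutions form a finite spread group. If some solution has order above $Q$, then one of its multiples has either prime order $p>Q$ or order $q\in(Q,Q^2]$. We treat the two cases separately.

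*Large primes.* Here $\mathbf K$ has rank below $N$ modulo $p$. So at least two columns lie in the span of their predecessors modulo $p$. Let $\mathbf k_{j+1}$ be the second one. Then $1\le j\le N$, and $\mathbf k_1,\dots,\mathbf k_j$ span a subspace $\mathcal V\subset\mathbb F_p^N$ of dimension $j-1$ that contains $\mathbf k_{j+1}$.

For $\dim\mathcal V=j-1$, say that a $j$-tuple of integer vectors *exhibits* $(p,\mathcal V)$ if it is independent over $\mathbb Q$, has entries bounded by $e^N$, and spans $\mathcal V$ modulo $p$. By (F1), a tuple exhibits at most $3N^2$ pairs. On $\mathcal E$, the first $j$ columns exhibit the pair found above.

Conditioning on these columns shows that the pairs with $\Pr(\mathbf k_{j+1}\in\mathcal V)\le Q^{-1/2}$ contribute at most $3N^2Q^{-1/2}$ for each $j$. For any other pair, (4) forces $j-1\ge n$, so $\Gamma_{\mathcal V}$ is spread on $\mathcal E$. Moreover $\rho_\alpha(\Gamma_{\mathcal V})>Q^{-1/2}\ge2/|\Gamma_{\mathcal V}|$, so $\Gamma_{\mathcal V}$ is heavy. It remains to show that such pairs are rarely exhibited.

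Fix a pair with $j-1\ge n$ and $\Gamma_{\mathcal V}$ heavy, and abbreviate $\rho_\lambda=\rho_\lambda(\Gamma_{\mathcal V})$, $\rho_\alpha=\rho_\alpha(\Gamma_{\mathcal V})$. Let $\mathbf Y$ consist of $n$ independent $\lambda$-lazy vectors, independent of $\mathbf K$. Let $\mathcal F$ be the event that they lie in $\mathcal V$, are independent modulo $p$, and have entries bounded by $e^N$. Given the first requirement, the other two fail with probability at most

$$nQ^3(e^{-\lambda N/16}+Ne^{-2N})\le1/2,$$

by (4) and Chebyshev's inequality. Thus $\Pr(\mathcal F)\ge\rho_\lambda^n/2$.

Suppose that $\mathcal F$ holds and that the first $j$ columns exhibit $(p,\mathcal V)$. Complete $\mathbf Y$ to a basis of $\mathcal V$ using $j-1-n$ of these columns. The resulting $j-1$ vectors are independent over $\mathbb Q$. Since the columns have rational rank $j$, one more column preserves this independence. We obtain a set $S\subset\{1,\dots,j\}$ of size $j-n$ such that $(\mathbf Y,(\mathbf k_i)_{i\in S})$ exhibits $(p,\mathcal V)$, while the other $n$ columns lie in $\mathcal V$. By independence and (3),

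$$\tfrac12\rho_\lambda^n\Pr\big((\mathbf k_i)_{i\le j}\text{ exhibits }(p,\mathcal V)\big)\le\rho_\alpha^n\sum_S\Pr\big((\mathbf Y,(\mathbf k_i)_{i\in S})\text{ exhibits }(p,\mathcal V)\big).$$

Divide by $\rho_\lambda^n/2$, apply Lemma 5.3, and sum over all such pairs, for all primes together. Each tuple on the right exhibits at most $3N^2$ pairs. The total is therefore at most $2L^{-n}2^N\cdot3N^2\le6N^22^{-N}$. Summing over $j$ settles this case.

*Orders in $(Q,Q^2]$.* A cyclic group of order $q$ has $\varphi(q)\ge\sqrt{q/2}$ generators. The probability in question is thus at most

$$\sum_{Q<q\le Q^2}\frac1{\varphi(q)}\sum_\gamma\rho_\alpha(\gamma)^{N+1},$$

where $\gamma$ ranges over the elements of order $q$ that generate a spread group. By Lemma 5.4, the heavy ones contribute at most $Q^{2+2C_2}20^{-N}\le e^{N/4}20^{-N}$.

For the others, $\rho_\alpha(\gamma)=(1+x(\gamma))/q$, where $x(\gamma)=\sum_{t=1}^{q-1}e^{-\alpha\psi(t\gamma)}<\alpha/8$. Hence

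$$(1+x(\gamma))^{N+1}\le1+(N+1)e^{\alpha N/8}x(\gamma).$$

If $\gamma$ is uniform on $G_q$ and $0<t<q$, the coordinates of $t\gamma$ are independent and uniform on a nontrivial subgroup of $\mathbb T$. By convexity, the mean of $x$ over $G_q$ is at most $q((1+e^{-\alpha})/2)^N\le qe^{-\alpha N/4}$. These elements therefore contribute at most

$$q^{-1}\big(1+(N+1)qe^{-\alpha N/8}\big)\le2/q$$

to the inner sum. Finally, $\sum_{q>Q}2/(q\varphi(q))\le CQ^{-1/2}$. ∎

### D. Short vectors in the row space

*Theorem 5.6:* Assume (A1), (A2) and $P\ge N+1$. Fix $R\ge1$ and $\delta>0$. With probability at least $1-Ce^{-cP}$, the matrix $\mathbf K$ has rank $N$, and every $\boldsymbol\theta\in\mathbb R^N$ with

$$\mathbf K^T\boldsymbol\theta\in\mathbb Z^P,\qquad\|\mathbf K^T\boldsymbol\theta\|_2\le R\sqrt P$$

is an integer vector with at most $\delta P$ nonzero entries. The constants depend only on $\alpha,\sigma,R,\delta$.

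*Proof:* We may assume $\delta\le\delta_0/2$. First let $P=N+1$, with $N$ large, and work on the event of Lemma 5.5. If $\boldsymbol\theta$ has at most $\delta N$ nonzero entries, property 3 of $\mathcal E$ shows that it is integral. It suffices to exclude vectors with more nonzero entries.

For such a vector put $\mathbf z=\mathbf K^T\boldsymbol\theta$. Property 2 gives $\|\boldsymbol\theta\|_2\le Q^{1/2}R\sqrt P\le Q$. By Lemma 5.5 there is a positive integer $q\le Q$ such that $\mathbf a=q\boldsymbol\theta$ is integral. Thus

$$\mathbf K^T\mathbf a=q\mathbf z,\qquad\|\mathbf a\|_2\le Q^2. \tag{9}$$

Fix a prime $\ell\in[Q^3,2Q^3]$. On integer vectors of norm at most $Q^2$, the map $\mathbf a\mapsto\gamma=\mathbf a/\ell\in G_\ell$ is injective and preserves supports. So $\langle\gamma\rangle$ is spread. Also $\psi(\pm\gamma)\le\pi^2Q^{-2}$, and the terms $0,\pm\gamma$ in (2) give $\rho_\alpha(\gamma)\ge2/\ell$. Hence $\gamma$ is heavy.

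For fixed $q,\mathbf z,\mathbf a$, the equation in (9) has probability at most $\rho_\alpha(\gamma)^N$, by (3). The number of possible $\mathbf z$ is at most $(e\sum_{t\in\mathbb Z}e^{-t^2/R^2})^P\le(10R)^{N+1}$. Lemma 5.4 bounds the total probability by

$$Q(10R)^{N+1}(2Q^3)^{C_2}(20R)^{-N}\le Ce^{N/4}2^{-N}.$$

This proves the case $P=N+1$, since bounded $N$ is absorbed into $C$.

Now let $P$ be arbitrary. If $N\le\delta P$, Lemma 5.1 shows that the columns generate $\mathbb Z^N$, which gives the conclusion. If $N>\delta P$, apply the case already proved to the first $N+1$ columns, with parameters $\sigma/\sqrt\delta$ and $R/\sqrt\delta$. The probability of failure is at most $Ce^{-cN}\le Ce^{-c\delta P}$. ∎

### E. Probability of success

We can now prove the main result.

*Theorem 5.7:* Assume (A1) and (A3). There are $C,c>0$, depending only on $\alpha,\sigma$, such that for every $N$, every $P\ge N+1$ and every invertible $\mathbf B$, Algorithm 1 identifies the coder except with probability

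$$p_{\rm fail}(N,P)\le Ce^{-cP}.$$

*Proof:* Put $s_i^2=\mathbb E\|\bar{\mathbf k}_i\|_2^2$, so that $\alpha P\le s_i^2\le\sigma^2P$. Consider the quadratic form

$$F(\boldsymbol\theta)=\|\mathbf K^T\boldsymbol\theta\|_2^2-\sum_i\theta_i^2s_i^2 .$$

For a fixed unit vector, $F(\boldsymbol\theta)$ is a sum of $P$ independent centered variables of sub-exponential norm $O(\sigma^2)$. Bernstein's inequality [23, Section 2.8] gives $\Pr(|F(\boldsymbol\theta)|>\alpha P/8)\le2e^{-cP}$.

On each support $S$, a $1/4$-net of at most $9^{|S|}$ unit vectors controls a quadratic form up to a factor of two [23, Section 4.4]. Take $\delta=\delta(\alpha,\sigma)$ small and a union bound over supports. With probability at least $1-Ce^{-cP}$,

$$|F(\boldsymbol\theta)|\le\tfrac14\alpha P\|\boldsymbol\theta\|_2^2\quad\text{for all }\boldsymbol\theta\text{ with at most }\delta P\text{ nonzero entries}. \tag{10}$$

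We may assume $\delta P\ge1$. Then $\|\bar{\mathbf k}_i\|_2^2\le s_i^2+\alpha P/4\le4\sigma^2P$ for every $i$. Assume also the conclusion of Theorem 5.6, with this $\delta$ and $R=2\sigma$.

Suppose that the vectors selected so far are rows of $\mathbf K$, up to sign, and let $\mathbf z=\mathbf K^T\boldsymbol\theta$ be the next one. There is an unselected row $i$ with $\theta_i\ne0$. By minimality, $\|\mathbf z\|_2\le\|\bar{\mathbf k}_i\|_2\le R\sqrt P$. So $\boldsymbol\theta$ is integral and (10) applies. If $\boldsymbol\theta\ne\pm\mathbf e_i$, then

$$\|\mathbf z\|_2^2\ge\sum_l\theta_l^2\big(s_l^2-\tfrac14\alpha P\big)\ge\big(s_i^2-\tfrac14\alpha P\big)+\tfrac34\alpha P>\|\bar{\mathbf k}_i\|_2^2,$$

a contradiction. By induction, $\hat{\mathbf K}=\boldsymbol\Pi\mathbf K$ for a signed permutation matrix $\boldsymbol\Pi$. Hence $\hat{\mathbf B}=\mathbf B\boldsymbol\Pi^{-1}$. ∎

### F. Sources with memory

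For correlated coefficients, the rows need not be the shortest vectors of $\Lambda$. The lattice $\mathcal L_x$ can still be recovered, because Theorem 5.6 does not require centered entries.

*Theorem 5.8:* Fix $\sigma\geq1$ and $0<\tau\le\sigma$. Suppose that the $NP$ numbers $(\mathbf W\mathbf x_j)_i/\Delta_i$ are jointly Gaussian, with means bounded by $\sigma$ and covariance eigenvalues in $[\tau^2,\sigma^2]$. In step 2 of Algorithm 1, take instead a basis of the group generated by the vectors of $\Lambda$ of length at most $4\sigma\sqrt P$. If $P\ge N+1$, the output is a basis of $\mathcal L_x$ except with probability $Ce^{-cP}$, where $C,c$ depend only on $\tau,\sigma$. If $\mathbf W$ is orthonormal, this lattice identifies the coder.

*Proof:* Write the Gaussian array as $\mathbf U+\tau\mathbf G$, where $\mathbf U$ is Gaussian and $\mathbf G$ is an independent standard Gaussian array. Except with probability $2Ne^{-P/2}$, all rows of $\mathbf U$ and of $\mathbf U+\tau\mathbf G$ have norm at most $3\sigma\sqrt P$. The rows of $\mathbf K$ then have norm at most $4\sigma\sqrt P$.

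Conditional on such a $\mathbf U$, the indices satisfy (A2) with $6\sigma$. They satisfy (A1) with $t_{ij}=\lfloor u_{ij}\rfloor$ and $\alpha=(2\pi\tau^2)^{-1/2}e^{-9/(8\tau^2)}$. By Theorem 5.6, outside an event of probability $Ce^{-cP}$, the short vectors generate the same group as the rows of $\mathbf K$. Hence $\hat{\mathbf B}$ and $\mathbf B$ differ by a unimodular factor.

If the columns of $\mathbf B$ are orthogonal, they are, up to sign, the only primitive vectors of $\mathcal L_x$ that are not sums of two nonzero orthogonal lattice vectors. So $\mathcal L_x$ determines them. ∎

## VI. LIMITS OF IDENTIFICATION

The decay in Theorem 5.7 is optimal up to the constants. Suppose that $\Pr(k_{1j}=0)\ge\alpha$ for all $j$. With probability at least $\alpha^P$ the first row of $\mathbf K$ vanishes, and doubling the first column of $\mathbf B$ does not change the data. For one of these two coders, any estimator fails with probability at least $\alpha^P/2$.

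The number $N+1$ is also optimal, unless the rate is very low.

*Theorem 6.1:* Let the indices be i.i.d., with a fixed law satisfying (A3) and of entropy $h>1/2$ nat. Let $P\le N$, and let $\mathbf B$ have i.i.d. standard Gaussian entries, independent of $\mathbf K$. Then every estimator identifies the coder with probability $o(1)$ as $N\to\infty$. In particular, for every estimator there are invertible matrices $\mathbf B$ on which it fails with probability $1-o(1)$.

*Proof:* It suffices to consider $P=N$. Let $s^2$ be the variance of an index. Nguyen and Vu [24] proved a central limit theorem for the log-determinant of a matrix with independent, centered, unit-variance entries with sub-exponential tails. Its centering is $\frac12\log(N-1)!$ and its variance is $\frac12\log N$. In particular, in probability,

$$\log|\det\mathbf K|=\tfrac N2\log(Ns^2)-\tfrac N2+o(N).$$

For invertible $\mathbf K$, let $f_{\mathbf K}$ be the conditional density of $\tilde{\mathbf X}$. Let $g$ be the density of a matrix with i.i.d. $\mathcal N(0,Ns^2)$ entries. Then

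$$\log\frac{f_{\mathbf K}(\tilde{\mathbf X})}{g(\tilde{\mathbf X})}=\frac{N^2}2\log(Ns^2)-N\log|\det\mathbf K|-\frac{\|\mathbf B\|_F^2}2+\frac{\|\mathbf B\mathbf K\|_F^2}{2Ns^2}.$$

By Chebyshev's inequality, the last two terms cancel up to $o(N^2)$. So the expression is $N^2/2+o(N^2)$ in probability.

Let $\mu$ be the law of $\mathbf K$. By the law of large numbers, $\log\mu(\mathbf K)=-hN^2+o(N^2)$. Thus, with $\eta=(h-1/2)/2$, the inequality

$$\mu(\mathbf K)f_{\mathbf K}(\tilde{\mathbf X})\le e^{-\eta N^2}g(\tilde{\mathbf X})$$

holds with probability $1-o(1)$. For given data, an estimate is correct for at most $2^NN!$ index matrices. Summing over these and integrating over the data bounds the probability of success by $o(1)+2^NN!\,e^{-\eta N^2}=o(1)$. ∎

The source used in the experiments of [1] has entropy about $2.1$ nats per index. Theorems 5.7 and 6.1 both apply to it.

## VII. CONCLUSIONS

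Under (A1) and (A3), an arbitrary invertible transform coder is identified from $P\ge N+1$ noiseless vectors, with a probability of failure that is exponentially small in $P$ rather than in $P-N$. For i.i.d. indices with entropy above $1/2$ nat and large $N$, this threshold is exact. The zeta products of earlier analyses therefore describe one particular estimator, and are not a limit of the identification problem.

Three questions remain open. We do not know whether the same performance is attainable in polynomial time. Our constants give no useful guarantee at the block sizes of current standards. Finally, we have not determined how much observation noise can be tolerated when $P$ is close to $N$.
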